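# Multi-player Bandits for Stable Allocation without a Minimum Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast $N$ users with unknown, heterogeneous rewards on $K$ channels can reach a stable orthogonal configuration (SOC). The guarantee of Darak and Hanawal grows as $K/\Delta^2$, where $\Delta$ is the smallest gap between two means of one user. We give a distributed algorithm for the same narrowband radios whose convergence time does not depend on $\Delta$. On every network, its expected time is $O(H\log(1/\delta))$ plus a term independent of the error probability $\delta$. Here $H$ is explicit and gives the optimal order for that network. If arbitrary means are perturbed by Gaussian noise of size $\sigma$, the algorithm reaches an exact SOC in $\tilde O((K+\min\{N,K-N\}^2)/\sigma^2)$ slots for fixed $\delta$. This is optimal up to logarithms. For $N=K$ it is $\tilde O(K/\sigma^2)$, whereas $K/\Delta^2$ can be of order $K^7/\sigma^2$.

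## I. Introduction

In an ad-hoc network, users must divide the spectrum among themselves without a controller. Each user has her own mean reward on each channel and can learn it only by transmitting. A natural goal is an SOC: the users occupy distinct channels, no two of them would both gain by swapping, and none would gain by switching to a vacant channel.

Darak and Hanawal [1], following Avner and Mannor [2], give an algorithm, dSOC_SN, that is in an SOC with probability $1-2\delta$ after a finite time. They state this time as $O(\Delta^{-2}+K^3\log(1/\delta))$. Their proof requires $t\ge16K\Delta^{-2}\log t$, so the first term also carries a factor $K$. Theorem 3(b) below shows that it must carry a factor $\log(1/\delta)$ as well. We therefore take $K\Delta^{-2}\log(K/\delta)$ as the benchmark.

This is the time every user needs to rank all channels. There are about $NK^2/2$ gaps, and the smallest is usually tiny. Stability needs much less information, because a swap is ruled out as soon as *one* of its two users is known to lose. Moreover, the users may choose whichever SOC is easiest to confirm. Our contributions are as follows.

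- For arbitrary means, we replace $\Delta$ by the largest stability margin $\Gamma\ge\Delta$ of any allocation. In expected time, we reduce the coefficient of $\log(1/\delta)$ to an explicit load $H$. When $N=K$, we have $H\le4\Delta^{-2}$, which removes the factor $K$ from this coefficient (Theorem 1).
- For arbitrary means with a small Gaussian perturbation, the same algorithm converges in
$$\tilde O\big(\sigma^{-2}(K+N/\delta+s^2/\delta^2)\big)$$
slots, where $s=\min\{N,K-N\}$. This count includes all signaling, and no gap appears in it (Theorem 2).
- We show that $H$ has the optimal order for each Bernoulli network with means in $[1/4,3/4]$. We also show that all three terms of the perturbed bound are necessary up to logarithms, even with a central controller (Theorem 3).

Sections II and III give the related work and the model. Section IV presents the algorithm and analyzes it for arbitrary means. Section V treats perturbed means, Section VI gives the lower bounds, and Section VII concludes. The lemmas are proved in the appendix.

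## II. Related Work

The algorithms of [1], [2] combine confidence indices with negotiated swaps, and their analyses wait until the rankings are correct. Algorithms that maximize the total reward, such as [3], exchange statistics over the channels. We also do this, and we take the random hopping phase from [1].

Work on matching markets mostly seeks one prescribed allocation. Uniform exploration identifies the player-optimal stable matching in $O(K\Delta^{-2}\log(K/\delta))$ rounds [4]. That paper also schedules samples by edge coloring, as we do. Pagare et al. [5] give asymptotically optimal algorithms for identifying a stable matching. Known regret bounds include $O((N^2\Delta^{-2}+K\Delta^{-1})\log T)$ for two-sided markets [6] and $O(N\Delta^{-2}\log T)$ for the core of a housing market [7].

Such methods can produce an SOC, for instance by learning the serial dictatorship in which users choose in a fixed order. On perturbed networks, however, that target needs $\Omega(N^2/\sigma^2)$ slots with any algorithm (see the end of Section VI). Table I compares the bounds.

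**Table I. Convergence time for $N=K$ and fixed $\delta$, ignoring logarithms**

| Method | Arbitrary means | Perturbed means, worst base |
|---|---|---|
| dSOC_SN [1] | $K/\Delta^2$ | bound of order $K^7/\sigma^2$ |
| Uniform exploration [4], [7] | $K/\Delta^2$ | bound of order $K^7/\sigma^2$ |
| Any learner of a fixed serial dictatorship | – | at least $K^2/\sigma^2$ |
| This work | $K/\Gamma^2+K^2$ | $K/\sigma^2$, optimal |

We use three further ideas from earlier work.

- Degenne and Koolen [8] showed that when several answers are correct, the answer that is cheapest to verify governs the asymptotic sample complexity. Theorems 1(c) and 3(a) are explicit, finite-time forms of this principle for SOCs.
- Our shortlists adapt serial dictatorship with ties [9], [10] to noisy estimates.
- The perturbation model is that of smoothed analysis [11], and the threshold argument in Lemma 5 is a variant of the isolation technique of [12].

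### A. Radio Model

As in [1], in each slot a user either transmits on one channel, senses one channel, or is idle. A transmitting user observes whether she collided and, if not, her reward. A sensing user observes whether anyone transmitted on that channel.

## III. Network Model

There are $K\ge2$ channels and $N\le K$ users, who start together. A collision-free transmission of user $n$ on channel $k$ gives an independent reward in $[0,1]$ with mean $\mu_{n,k}$. The users know only $K$ and $\delta\in(0,1/4]$. A user replaces each reward $X$ by a Bernoulli variable with parameter $X$, so we may assume Bernoulli rewards. We count slots and do not restrict local computation. The letters $C$ and $c$ denote positive absolute constants.

An *allocation* is an injection $\pi:[N]\to[K]$. A *move* is a pair of channels $\{k,l\}$, at least one of them occupied. Its *participants* are the users on these channels, and each would pass to the other channel. Thus a move is either a swap or a switch to a vacant channel.

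An allocation is an **SOC** if no move strictly benefits all its participants. This is the notion described in the introduction of [1] and enforced by dSOC_SN. Section III of [1] also phrases stability through the sum of ranks. That version counts swaps that hurt one user, which dSOC_SN does not make, and we do not treat it.

A participant's *loss* is her present mean minus her mean after the move. Let $g_\pi(k,l)$ be the largest loss among the participants, and define
$$
\Gamma=\max_\pi\min_{\{k,l\}}g_\pi(k,l),\qquad
H(\pi)=\max_k\sum_{l}\frac1{g_\pi(k,l)^2},\qquad
H=\min_\pi H(\pi).
$$
The sum runs over the moves that contain $k$. The last minimum runs over allocations for which every $g_\pi(k,l)$ is positive, and all such allocations are SOCs. If $\Gamma>0$, then
$$\max\{K-1,\Gamma^{-2}\}\le H\le K\Gamma^{-2}.$$

Let $\Delta=\min_n\min_{k\ne l}|\mu_{n,k}-\mu_{n,l}|$. If $\Delta>0$, then
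$$
\Gamma\ge\Delta,\qquad H\le4N\Delta^{-2},\qquad H\le4\Delta^{-2}\ \text{ when }N=K. \tag{1}
$$
To see this, let $\pi$ maximize the total mean. The losses in any move have a nonnegative sum, so $g_\pi(\pi(n),l)\ge|\mu_{n,\pi(n)}-\mu_{n,l}|$. The sum at an occupied channel is then at most $2\sum_{j\ge1}(j\Delta)^{-2}\le4\Delta^{-2}$, an estimate also used in [7]. The sum at a vacant channel is at most $N\Delta^{-2}$.

Unlike $\Delta$, the margin $\Gamma$ can be positive when some means are exactly tied.

## IV. Static Network: Algorithm and Analysis

### A. dSOC_DC Algorithm

The algorithm begins with random hopping (RH) and then runs epochs of growing length. Each epoch calls two subroutines, deferred choice (DC) and plan-and-verify (PV). Every call uses fresh samples.

> **Algorithm 1: dSOC_DC**
>
> 1. Run RH.
> 2. For $p=1,2,\dots$, set $B=K4^p$ and $\ell=\log(B/\delta)$. Run $\mathrm{DC}(0),\dots,\mathrm{DC}(p)$ and then PV.
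> 3. As soon as a call returns an allocation, commit to it forever.

RH alternates two kinds of slot.

- In a hopping slot, locked users transmit on their own channels. Each unlocked user transmits on a uniformly random channel and locks on it if she does not collide.
- In a checking slot, unlocked users transmit on channel 1 and locked users sense it.

A silent checking slot tells everyone that all users are locked. Then come $K$ slots, in the $k$th of which the user locked on $k$, if there is one, transmits on channel 1 while the others sense. The users thus learn $N$ and number themselves $1,\dots,N$.

### B. Signaling and Sampling

A user *announces* one bit per slot by transmitting or not transmitting on channel 1 while the others sense it. Computations on announced data use fixed tie-breaking rules, so all users obtain the same results.

Suppose each user–channel pair $e$ must be sampled a publicly known number $m_e$ of times. By König's theorem, the edges of a bipartite multigraph split into as many matchings as its maximum degree. The samples can therefore be collected without collisions, in a number of slots equal to the largest total demand at one user or one channel.

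An empirical mean of $m$ samples has *radius* $\sqrt{\ell/m}$. It is *valid* if it lies within its radius of the true mean. A participant *rejects* a move if her estimated loss exceeds the sum of the two radii involved. With valid estimates, a rejection proves that her loss is positive, and any loss above twice that sum causes a rejection.

### C. Deferred Choice

A user who cannot separate her best available channels keeps all of them on a shortlist and lets later users settle the choice.

> **Subroutine 1: $\mathrm{DC}(i)$.** Each step is allowed $B_i=\lfloor B/(i+1)^2\rfloor$ slots. If a step does not fit, the call is abandoned.
>
> 1. Sample every pair $4^i$ times. These *coarse* estimates have radius $\varepsilon=\sqrt{\ell/4^i}$ and are not announced.
> 2. For $n=1,\dots,N$, let $A_n$ be the set of channels $k$ such that users $1,\dots,n-1$ can be given distinct channels from their shortlists without using $k$. User $n$ sorts $A_n$ by decreasing estimate and cuts the list at the first gap larger than $2\varepsilon$. She announces the part above the cut as her shortlist $S_n$. If there is no such gap, $S_n=A_n$.
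> 3. Let $G=\{(n,k):k\in S_n\}$, with maximum degree $\deg G$. Sample each pair in $G$ afresh $\lfloor B_i/\deg G\rfloor$ times.
> 4. Announce the new reward counts. For an allocation in $G$, call a move *internal* if its result also lies in $G$. Return an allocation in $G$ for which every internal move is rejected by some participant, if one exists.

### D. Plan and Verify

> **Subroutine 2: PV.** Each step is allowed $B$ slots. If a step does not fit, the call is abandoned.
>
> 1. Sample every pair $4^p$ times.
> 2. Announce the counts, and compute $\hat g$ and $\hat H$ from the empirical means. Choose $\hat\pi$ to minimize $\hat H$ among allocations with all $\hat g$ positive, and abandon the call if there is none. For each move of $\hat\pi$, its *witness* is a participant whose estimated loss equals $\hat g$.
> 3. For each move, request $\lceil36\ell/\hat g^2\rceil$ fresh samples for the witness on both of its channels. Sample each pair according to its largest request.
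> 4. In one slot, every witness who fails to reject one of her moves transmits on channel 1, and the others sense. If the slot is silent, return $\hat\pi$.

Since $\sum_i(i+1)^{-2}<2$, an epoch lasts $O(B)$ slots.

### E. Analysis

**Theorem 1.** *Let $\tau$ be the time at which dSOC_DC commits.*

*(a) On any network, the probability of committing to an allocation that is not an SOC is at most $\delta^2$.*

*(b) If $\Gamma>0$, then with probability at least $1-\delta$ the network stays in one SOC at all times after*
$$
CK(\Gamma^{-2}+N)\log\frac K{\Gamma\delta}.
$$

*(c) If $\Gamma>0$, then*
$$
\mathbb E\tau\le CH\Big(\log\frac1\delta+K\log(KH)\Big).
$$

By (1) and $\Delta\le1/(K-1)$, the bound in (b) is always $O(K\Delta^{-2}\log(K/(\Delta\delta)))$. The proof uses three lemmas.

**Lemma 1.** *RH has expected length $O(K\log K)$. With probability at least $1-\delta/4$, its length is $O(K\log(K/\delta))$.*

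**Lemma 2.** *The graph $G$ contains an allocation. If the coarse estimates are valid, then for every allocation in $G$, every non-internal move gives some participant a positive loss.*

**Lemma 3.** *If $B\ge CH(\log(1/\delta)+K\log(KH))$, then PV returns an allocation with probability at least $7/8$, whatever happened earlier.*

*Proof of Theorem 1.* (a) Epoch $p$ forms at most $(2p+3)K^2$ estimates in DC and in step 3 of PV. By Hoeffding's inequality, each is invalid with conditional probability at most $2e^{-2\ell}$. So all these estimates are valid except with probability
$$
\sum_{p\ge1}2(2p+3)16^{-p}\delta^2\le\delta^2.
$$
On that event every rejection is correct. By Lemma 2, the moves that DC does not test also hurt some participant. Hence any returned allocation is an SOC.

(b) In $\mathrm{DC}(0)$ we have $\varepsilon>1$, so every shortlist is $[K]$. The announcements take $O(NK\ell)$ slots, and the estimates in step 3 have radius $\sqrt{K\ell/B}$. Once $B\ge CK(\Gamma^{-2}+N)\ell$, the announcements fit and the radius is below $\Gamma/4$. With valid estimates, an allocation attaining $\Gamma$ then passes step 4.

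The first such epoch has $B=O(K(\Gamma^{-2}+N)\log(K/(\Gamma\delta)))$. Epoch lengths grow geometrically, so Lemma 1 and part (a) give the claim.

(c) Let $B^*$ be the first value of $B$ that satisfies the condition of Lemma 3. The $j$th epoch after it is reached with probability at most $8^{-j}$ and lasts $O(4^jB^*)$ slots. Summing over $j$ and adding the earlier epochs and RH gives $\mathbb E\tau=O(B^*)$. ∎

## V. Perturbed Network: Analysis

Fix an arbitrary *base* $b\in[1/4,3/4]^{N\times K}$. Before the network starts, draw
$$
x_{n,k}=b_{n,k}+\sigma Z_{n,k}
$$
with independent standard normal $Z_{n,k}$, and let $\mu_{n,k}$ be $x_{n,k}$ clipped to $[0,1]$. The users know neither $b$ nor $\sigma$, and they must reach an exact SOC for $\mu$. Put
$$
z=\sqrt{2\log(32K^2/\delta)},\qquad \Lambda=\log\frac K{\sigma\delta},\qquad s=\min\{N,K-N\}.
$$
Call an entry *typical* if $|x_{n,k}-b_{n,k}|\le\sigma z$. All entries are typical except with probability $\delta/16$. We assume $0<\sigma z\le1/8$, so typical entries lie in $[1/8,7/8]$ and are not clipped.

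Our main result is that the same algorithm needs no gap condition in this model.

**Theorem 2.** *For every base, with probability at least $1-\delta$ over the perturbation and the run, dSOC_DC stays in one SOC at all times after*
$$
T(\delta)=\frac{C\Lambda^{12}}{\sigma^2}\Big(K+\frac N\delta+\frac{s^2}{\delta^2}\Big).
$$

For comparison, take a constant base. Each of the $N\binom K2$ gaps is below $w$ with probability of order $w/\sigma$, so $\Delta$ is typically of order $\sigma/(NK^2)$. This gives the entries $K^7/\sigma^2$ in Table I.

The proof follows a single call of DC. Set
$$
d=\lceil\log_2(32K/\delta)\rceil,\qquad \phi=\frac{1+z}\sigma,\qquad u=\frac1{4\phi}.
$$
In a given epoch, take the least $i$ for which $\varepsilon\le u/(2d+2)$. Then also $\varepsilon>u/(4d+4)$. Define
$$
\psi=\frac{23\ell}\varepsilon,\qquad
w=\frac1{16e\psi}\min\Big\{\sqrt{\frac\delta{Nd^3}},\ \frac\delta{ds}\Big\},
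$$
where the second term is omitted if $s=0$.

The call uses no earlier samples, so we may regard its samples as drawn whether or not it is reached. We condition on the numbering of the users, which is independent of the means. Let $\mathcal R$ be the event that all entries are typical and all coarse estimates of this call are valid.

The next two lemmas say that $G$ is sparse and contains an allocation whose internal moves are easy to reject.

**Lemma 4.** $\Pr(\mathcal R,\ \deg G>d)\le\delta/16$.

**Lemma 5.** *Let $\pi^*$ maximize $\sum_nx_{n,\pi(n)}$ among the allocations in $G$. The probability that $\mathcal R$ holds, $\deg G\le d$, and some internal move of $\pi^*$ has $g_{\pi^*}\le w$ is at most $\delta/8$.*

*Proof of Theorem 2.* Suppose that all estimates counted in the proof of Theorem 1(a) are valid, RH meets the bound of Lemma 1, all entries are typical, and neither event in Lemmas 4 and 5 occurs. This fails with probability at most
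$$
\delta^2+\frac\delta4+\frac\delta{16}+\frac\delta{16}+\frac\delta8\le\delta.
$$

Step 1 of $\mathrm{DC}(i)$ needs $K4^i=O(K\ell d^2\phi^2)$ slots. Since $\deg G\le d$, steps 2 and 4 need $O(Nd\ell)$ slots. If $B_i\ge d\lceil16\ell/w^2\rceil$, the radius in step 3 is at most $w/4$. Every internal move of $\pi^*$ is then rejected, so the call returns an allocation.

Let $Q=K+N/\delta+s^2/\delta^2$. We have $w^{-2}=O(\ell^2d^5\phi^2Q)$, $d=O(\Lambda)$ and $\phi^2=O(\Lambda/\sigma^2)$. All the requirements above, including $i\le p$, therefore hold when
$$
B\ge C_1(i+1)^2\ell^3\Lambda^7Q/\sigma^2 \tag{2}
$$
for an absolute constant $C_1$.

Consider the first epoch with $B\ge C_2\Lambda^{12}Q/\sigma^2$. In this epoch both $\ell$ and $i$ are $O(\Lambda+\log C_2)$, so (2) holds if $C_2$ is large enough. The algorithm commits by the end of this epoch, which is at time $O(B)$. Since the estimates are valid, it commits to an SOC. ∎

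## VI. Lower Bounds

The following bounds hold for Bernoulli rewards, even if a central controller sees all rewards and schedules all users.

**Theorem 3.**

*(a) Suppose an algorithm commits to a non-SOC with probability at most $\delta$ on every network. Then on every network with means in $[1/4,3/4]$ and $\Gamma>0$,*
$$
\mathbb E\tau\ge\frac H{64}\Big(\log\frac1\delta-\log(4K^{2N+2})\Big).
$$

*(b) Let $N\ge2$, $K=N+1$ and $0<\gamma\le1/(16N)$. There is a family of networks with $\Gamma=\gamma$, $H\le2\gamma^{-2}$ and $\Delta=\gamma/\sqrt N$ that has the following property. If an algorithm is in an SOC at time $T$ with probability at least $1-\delta$ on each of them, then*
$$
T\ge\frac N{30\gamma^2}\log\frac1{16\delta}.
$$

*(c) Let $\delta\le c$ and $\sigma z<1/(4\log_2(4K))$. For all $N\le K$ there is a base for which being in an SOC at time $T$ with probability at least $1-\delta$ requires*
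$$
T\ge\frac c{\sigma^2}\Big(\frac K{z^2}+\frac N\delta+\frac{s^2}{\delta^2}\Big).
$$

Part (a) matches Theorem 1(c) as $\delta\to0$. Part (b) shows that the term $K\Gamma^{-2}\log(1/\delta)$ in Theorem 1(b) is needed. By Markov's inequality, it also shows that for $\delta\le1/64$ a term of order $KH$ is needed in Theorem 1(c). Part (c) matches Theorem 2 up to logarithms.

We use a standard second-moment change of measure. Write $m_e$ for the number of samples taken of the pair $e$.

**Lemma 6.** *Let $\mu$ and $\mu'$ have entries in $[1/8,7/8]$. Let $A$ be an event determined at a bounded stopping time, and suppose that $10\sum_em_e(\mu_e-\mu'_e)^2\le D$ on $A$ at that time. Then $\Pr_{\mu'}(A)\ge e^{-D}\Pr_\mu(A)^2$.*

*Proof of Theorem 3(a).* We may assume that $T=2\mathbb E\tau$ is finite. For some allocation $\pi$, the event $A$ of committing to $\pi$ by time $T$ has probability at least $1/(2K^N)$.

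If some $g_\pi(k,l)\le0$, an arbitrarily small change of the means makes $\pi$ unstable. Lemma 6 then gives $\delta\ge\Pr(A)^2$, and the claimed bound is not positive.

Otherwise, let $k$ attain $H(\pi)$ and write $g_l=g_\pi(k,l)$. For each move $\{k,l\}$, form an alternative network by raising each participant's mean on her new channel, where necessary, to her present mean plus $g_l/4$. This changes an entry by at most $5g_l/4$, keeps it at most $7/8$, and makes $\pi$ unstable.

Let $M_l$ count the samples of the changed entries up to time $\tau$. For different $l$ these entries are distinct, and they all lie in one row and one column. So $\sum_lM_l\le2T$ on $A$, and some $l$ satisfies $M_lg_l^2\le2T/H$. For some fixed $l$, this inequality and $A$ hold together with probability at least $1/(2K^{N+1})$. Lemma 6 gives
$$
\delta\ge\frac{e^{-32T/H}}{4K^{2N+2}},
$$
which is the claim. ∎

*Proof of Theorem 3(b).* Give every user mean $5/8+k/(8N)$ on channel $k<N$, and mean $1/2$ on channel $N$. The family is indexed by $j\in[N]$ and $\theta\in\{\pm1\}^N$. On channel $N+1$, user $j$ has mean $1/2+\theta_j\gamma$, and each other user $n$ has mean $1/2+\theta_n\gamma/\sqrt N$.

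In an SOC, channels $1,\dots,N-1$ are occupied and the remaining user has the better of the last two channels. Hence $\Gamma\le\gamma$. When that user is $j$, the values of $g$ are:

- $\gamma$ for the move $\{N,N+1\}$;
- $|k-l|/(8N)$ for $k,l<N$;
- at least $1/16$ for all other moves.

So $\Gamma=\gamma$ and $H\le2\gamma^{-2}$.

Run the algorithm on the network in which every mean on channel $N+1$ is $1/2$. That channel yields at most $T$ samples. Some user $j$ therefore samples it at most $2T/N$ times with probability at least $1/2$. Any fixed allocation is unstable for at least half of the vectors $\theta$. So for some $\theta$, with probability at least $1/4$, this sample bound holds and the allocation at time $T$ is unstable for $(j,\theta)$. Lemma 6 gives $\delta\ge e^{-30T\gamma^2/N}/16$. ∎

*Proof of Theorem 3(c).* Split the users into blocks, and give each block its own set of at least as many channels as it has users. Place the blocks at the leaves of a binary tree of depth at most $h=\lceil\log_2N\rceil$. If the blocks of user $n$ and channel $k$ have their lowest common ancestor at depth $a$, set
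$$
b_{n,k}=\frac14+\frac{a+1}{2h+2}.
$$
Set $b_{n,k}=1/4$ if channel $k$ is in no block. By the condition on $\sigma$, typical perturbations preserve all strict inequalities of the base.

We claim that when all entries are typical, every SOC keeps every user in her own block. A user on a channel outside all blocks could switch to a vacant block channel, so there is no such user. If some user is misplaced, choose one for whom the depth $a$ is least. Let $U$ be the child subtree of that ancestor which contains her block. Some channel of $U$ is vacant or is held by a user from outside $U$. In the first case she gains by switching. In the second, minimality of $a$ puts that user's block in the sibling subtree, and both gain by swapping. This proves the claim.

We use three choices of blocks, one for each term. The largest of the three bounds gives the result.

*The term $N/\delta$, for $N\ge2$.* Use $\lfloor N/2\rfloor$ blocks with two users and two channels. If $N$ is odd, add a block with one user and one channel. Call a two-user block *hard* if its users prefer different channels of the block, each by at most $v\le\sigma$. These events are independent, and each has probability at least $c(v/\sigma)^2$.

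Take $v=C\sigma\sqrt{\delta/N}$. For small $\delta$, the event $F$ that all entries are typical and some block is hard has probability at least $7\delta$.

On $F$, exchange the two block entries in each row of the first hard block. This map $\mu\mapsto\mu'$ is a measure-preserving involution of $F$, and the networks $\mu$ and $\mu'$ have no SOC in common. Let $q$ be the success probability on $\mu$. If $20Tv^2\le1$, Lemma 6 shows that the failure probabilities on $\mu$ and $\mu'$ sum to at least $1-q+q^2/e\ge1/e$. The overall failure probability is then at least $7\delta/(2e)>\delta$. Hence $T>1/(20v^2)$, as required.

*The term $s^2/\delta^2$, for $s\ge1$.* Use one-user blocks, $s$ of which have two channels while the rest have one. Call a two-channel block hard if its two means differ by at most $v$. This has probability at least $cv/\sigma$, and the same argument applies with $v=C\sigma\delta/s$. This also covers the term $N/\delta$ when $N=1$.

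*The term $K/z^2$.* We may assume $M=K-N+1\ge16$, since otherwise the term $N/\delta$ dominates. Use one-user blocks, with $M$ channels for user 1 and one channel for each other user.

For any $\mu$, at least $M/2$ of these $M$ channels $k$ have two properties: user 1 is on $k$ at time $T$ with probability at most $1/4$, and $\mathbb Em_{1,k}\le4T/M$. For such $k$, the event
$$
E_k=\{\text{user 1 is not on }k\text{ at time }T,\ \ m_{1,k}\le16T/M\}
$$
has probability at least $1/2$.

Draw one more independent entry $y$ with the same law as these $M$ entries, and let $\mu^k$ be $\mu$ with entry $(1,k)$ replaced by $y$. Let $F$ be the event that all entries, including $y$, are typical and that $y$ exceeds the $M$ entries. By exchangeability, $\Pr(F)\ge1/(2M)$. On $F$, every SOC of $\mu^k$ puts user 1 on $k$.

Each $\mu^k$ has the law of $\mu$. Splitting the failure event according to the best channel of user 1 and applying Lemma 6, we obtain
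$$
\delta\ge\sum_k\mathbb E\big[\mathbf 1_F\Pr\nolimits_{\mu^k}(E_k)\big]\ge\frac1{16}\exp\Big(-\frac{640\sigma^2z^2T}M\Big).
$$
Thus $T\ge cM/(\sigma z)^2$. Together with the term $N/\delta$, this gives the term $K/z^2$. ∎

The first construction also shows why a prescribed target is slower. Under a fixed serial dictatorship, the outcome in a two-user block depends only on the earlier user's preference. A single near-tie then makes the block hard, which happens with probability of order $v/\sigma$. Exchanging the entries of that row alone gives $T\ge cN^2/(\sigma\delta)^2$.

## VII. Conclusions

The time to reach an SOC need not depend on the smallest gap. At high confidence, the expected time on each network is governed by the load $H$. For Gaussian perturbations of arbitrary means, we determined the optimal time up to logarithms, and it is nearly linear in $K$ when there are at most $\sqrt K$ vacant channels. One distributed algorithm attains both bounds without knowing $N$, $\sigma$ or any gap.

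For fixed $\delta$ and networks with $\Gamma=\Delta$, Theorem 1 does not improve on the benchmark. We have not optimized the logarithmic factors or the local computation. Lemma 4 relies on the gradual upper tail of the Gaussian law, and we do not know whether Theorem 2 holds for every noise law with bounded density.

## Appendix

### Proof of Lemma 1

In a hopping slot the other users cover at most $K-1$ channels, so an unlocked user locks with conditional probability at least $1/K$. Locked users keep transmitting, so their channels are distinct. After $t$ hopping slots, someone is still unlocked with probability at most $Ke^{-t/K}$. Both bounds follow. ∎

### Proof of Lemma 2

Suppose users $1,\dots,n-1$ can be given distinct channels from their shortlists. Since $n-1<K$, the sets $A_n$ and $S_n$ are nonempty. By the definition of $A_n$, user $n$ can be added. By induction, $G$ contains an allocation.

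With valid estimates, user $n$ strictly prefers every channel in $S_n$ to every channel in $A_n\setminus S_n$. Let $\pi$ be an allocation in $G$.

A vacant channel lies in every $A_n$. A user who makes a non-internal switch therefore loses.

Now consider a non-internal swap of users $n<m$. The restriction of $\pi$ to the first $n-1$ users shows that $\pi(m)\in A_n$. If $\pi(m)\notin S_n$, then user $n$ loses.

Otherwise, restrict $\pi$ to the first $m-1$ users and move user $n$ to $\pi(m)$. This assignment respects the shortlists and avoids $\pi(n)$, so $\pi(n)\in A_m$. Since the swap is not internal, $\pi(n)\notin S_m$. Hence user $m$ loses. ∎

### Proof of Lemma 3

For large $C$, the hypothesis and $H\ge K-1$ imply
$$
4^p\ge128H\log(32K^2),\qquad B\ge NK(2p+1),\qquad B\ge296H\ell.
$$
By the first inequality and Hoeffding's inequality, all estimates in step 1 have error at most $H^{-1/2}/16$, except with probability $1/16$. Assume this. Every estimated loss then has error at most $H^{-1/2}/8$. The second inequality says that step 2 fits.

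An allocation attaining $H$ has $g\ge H^{-1/2}$ for every move, and so has $\hat g\ge g/2$. Hence $\hat H(\hat\pi)\le4H$. In particular, every move of $\hat\pi$ has $\hat g\ge H^{-1/2}/2$, and its witness has true loss at least $3\hat g/4$.

Each request in step 3 is at most $37\ell/\hat g^2$. A channel serves one request for each move that contains it. A user serves at most two requests for each move that contains her channel. So step 3 takes at most $74\ell\hat H(\hat\pi)\le B$ slots.

The two radii used for a move are each at most $\hat g/6$. The new estimates are all valid except with probability $2K^2e^{-2\ell}\le1/16$. When they are valid, every witness rejects, because $3\hat g/4>4\hat g/6$. ∎

### Proof of Lemma 4

The standard normal density at $t$ is at most $1+\max\{t,0\}$ times the upper tail probability at $t$. Hence, for an entry $x$ with base $b$, every real $t$ and every $v>0$,
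$$
\Pr(t\le x\le t+v,\ \ x\le b+\sigma z)\le\phi v\Pr(x\ge t). \tag{3}
$$
The set $A_n$ depends only on the earlier rows and their coarse samples, so it is independent of row $n$. Let $W_n$ be the set of $k\in A_n$ for which $x_{n,k}$ is within $u$ of $\max_{l\in A_n}x_{n,l}$.

*Degrees of users.* Suppose $|A_n|>d$. Condition on which $d$ entries of row $n$ in $A_n$ are largest and on the values of the others, whose maximum we call $t$. The $d$ largest entries are then independent, each conditioned to exceed $t$. If $|W_n|>d$, they all lie in $[t,t+u]$. By (3),
$$
\Pr(\mathcal R,\ |W_n|>d)\le(\phi u)^d\le2^{-d}.
$$
The first $\min\{|S_n|,d+1\}$ members of $S_n$ have estimates within $2d\varepsilon$ of the top estimate. On $\mathcal R$, their true values are within $(2d+2)\varepsilon\le u$ of the maximum, so they belong to $W_n$. Therefore $|W_n|\le d$ implies $S_n\subseteq W_n$.

*Degrees of channels.* Fix $k$. If $k\in A_n$, let $t$ be the largest other entry of row $n$ in $A_n$, or $-\infty$ if there is none. Then $k\in W_n$ exactly when $x_{n,k}\ge t-u$. Call this appearance of $k$ *narrow* if also $x_{n,k}\le t+u$ and the entry is typical.

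By (3), given the earlier rows and their samples, an appearance is narrow with conditional probability at most $2\phi u=1/2$. So the probability that $k$ appears at least $d$ times and its first $d$ appearances are all narrow is at most $2^{-d}$.

On $\mathcal R$, an appearance that is not narrow gives $k$ an estimated lead greater than $u-2\varepsilon\ge2\varepsilon$. Then $S_n=\{k\}$, and $k$ belongs to no later set $A_m$. So the probability that $\mathcal R$ holds and $k$ lies in more than $d$ of the sets $W_n$ is at most $2^{-d}$.

A union bound over users and channels gives $(N+K)2^{-d}\le\delta/16$. ∎

### Proof of Lemma 5

Condition on all coarse samples of the call. This fixes $G$, and we may assume $\deg G\le d$. The entries remain independent and have densities, so maximizing allocations are almost surely unique.

Consider an entry with base $b$, coarse estimate $\hat\mu$ and conditional density $q$. For $t\in(0,1)$,
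$$
(\log q)'(t)=-\frac{t-b}{\sigma^2}+\frac{4^i(\hat\mu-t)}{t(1-t)}.
$$
Call $t$ *regular* if $|t-b|\le\sigma z$ and $|t-\hat\mu|\le\varepsilon$. On $\mathcal R$, every entry takes a regular value.

Our parameters satisfy $\varepsilon\le\min\{\sigma,1/\phi,1/72\}$. If $t$ is regular, then $[t-\varepsilon,t]\subseteq[1/9,7/8]$, and on this interval
$$
|(\log q)'|\le\phi+22\cdot4^i\varepsilon=\phi+\frac{22\ell}\varepsilon\le\psi.
$$
Since $1/\psi\le\varepsilon$, we have $q\ge q(t)/e$ on $[t-1/\psi,t]$. Integrating over that interval gives
$$
q(t)\le e\psi\Pr(x\le t)\le e\psi\qquad\text{for every regular }t. \tag{4}
$$

*Internal swaps.* By the optimality of $\pi^*$, the two losses in an internal swap have a nonnegative sum. If both are at most $w$, then both lie in $[-w,w]$. So $G$ contains a 4-cycle in which each of the two users has her two entries within $w$ of each other.

By (4), for one user this happens with regular entries with probability at most $2e\psi w$. The two rows are independent, and $G$ has at most $Nd^3$ cycles of length four. The total probability is at most
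$$
Nd^3(2e\psi w)^2\le\delta/64.
$$

*Internal switches.* Fix $(n,k)\in G$ and condition on all other entries. Let $\pi^-$ be the best allocation in $G$ that avoids the pair $(n,k)$. If there is no such allocation, or if $\pi^-$ occupies $k$, then $k$ is never vacant in $\pi^*$.

Otherwise there is a threshold $t$ such that $\pi^*=\pi^-$ when $x_{n,k}<t$, and $\pi^*(n)=k$ when $x_{n,k}>t$. Since user $n$ can be moved to $k$ in $\pi^-$, we have $t\le x_{n,\pi^-(n)}$. Therefore, if $k$ is vacant and the switch of $n$ to $k$ has loss at most $w$, then $x_{n,k}\in[t-w,t]$. By (4), this happens with a regular value with probability at most
$$
e\psi w\Pr(x_{n,k}<t)=e\psi w\Pr(k\text{ is vacant in }\pi^*).
$$

Now average over the other entries and sum over $(n,k)\in G$. At most $\min\{dN,d(K-N)\}=ds$ pairs of $G$ meet a vacant channel. The total probability is thus at most $e\psi w\,ds\le\delta/16$.

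The two bounds sum to less than $\delta/8$. ∎

### Proof of Lemma 6

Let $R$ be the likelihood of the observed rewards under $\mu$ divided by their likelihood under $\mu'$. Collisions and sensing results are determined by the actions, so they contribute no factor. Under $\mu$, a sample of the pair $e$ multiplies $R$ by a factor with mean
$$
1+\frac{(\mu_e-\mu'_e)^2}{\mu'_e(1-\mu'_e)}\le\exp\big(10(\mu_e-\mu'_e)^2\big).
$$
Hence $R\exp(-10\sum_em_e(\mu_e-\mu'_e)^2)$ is a nonnegative supermartingale under $\mu$, and optional stopping gives $\mathbb E_\mu[R\mathbf 1_A]\le e^D$. By the Cauchy–Schwarz inequality,
$$
\Pr\nolimits_\mu(A)^2\le\mathbb E_\mu[R\mathbf 1_A]\;\mathbb E_\mu[R^{-1}\mathbf 1_A]\le e^D\Pr\nolimits_{\mu'}(A).\qquad∎
$$
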